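# Training Linear Classifiers in Polylogarithmically Many Scans of a Writable Disk

Claude

*Autonomous unpublished manuscript*

When training data are larger than the memory, the main cost of a linear classifier is the traffic between memory and disk. For an accurate solution, existing bounds on the number of scans grow polynomially with the problem size or the conditioning. We show that polylogarithmically many scans suffice if the solver may rewrite the data and a matrix indexed by the features fits in memory. For $l$ instances, $n$ features and disk blocks of $B$ words, we solve SVM to accuracy $\epsilon$ with $\tilde O(ln/B+n)$ block transfers and $\tilde O(n^2+B)$ words of memory. The penalty parameter and $1/\epsilon$ appear only inside logarithms. If $l\ge B$, this is the cost of reading the dense data once, up to logarithmic factors. The same bound holds for general convex losses and for linear programming.

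Additional Key Words and Phrases: External memory algorithms, linear classification, linear programming, support vector machines

## 1. INTRODUCTION

Once a training set exceeds the memory, counting arithmetic operations no longer predicts the running time. Yu et al. [2012] study this situation for linear SVM. They charge each read an initial cost plus an amount proportional to its length, so that

$$\text{disk time}=\#\text{requests}\times\text{initial cost}+\#\text{words}\times\text{time per word}.\tag{1}$$

They ask for a method that reads contiguous data, converges to the optimum, and loads each instance only a few times. Their block minimization method has the first two properties. The third is observed in experiments, but is not guaranteed.

Existing guarantees are of three types. First-order methods need a number of scans polynomial in the conditioning or in $1/\epsilon$. Cutting-plane, sampling and interior-point methods avoid this dependence, but need about $n$ or $\sqrt n$ scans. Finally, recent interior-point methods run in nearly linear time, but they retrieve instances individually, so the first term in (1) is large. Section 7 gives details.

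This paper shows that both terms in (1) can be small together. We make one assumption and impose one requirement.

- **Assumption:** The disk is writable, and the memory holds $n^2$ words up to logarithmic factors. This is the regime of Ferris and Munson [2003].
- **Requirement:** The bound must hold for every data set, and depend only polylogarithmically on the penalty parameter and the accuracy.

Our method transfers as many words as polylogarithmically many scans, and makes only $\tilde O(n)$ additional requests. We are not aware of an earlier bound of this kind, even for linear programming.

The main idea is to rewrite the data in coordinates where the solution has a small $\ell_1$ norm and rounding errors are harmless. We then move slowly toward the solution. Most rounded coordinates do not change in a step, so reading a few contiguous columns updates the margins of all instances.

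Section 2 states the main theorem. Section 3 describes the movement, and Section 4 constructs the coordinates. Section 5 turns the resulting approximation into an accurate solution. Other problems are considered in Section 6 and related approaches in Section 7. Section 8 concludes. The longer proofs are in the appendices.

## 2. TRAINING WITH A WRITABLE DISK

Given $x_1,\dots,x_l\in R^n$, we consider

$$\min_{w\in W}\quad F(w)=\psi(w)+\sum_{i=1}^l\xi_i(w^Tx_i).\tag{2}$$

Here $W$ is compact and convex, and $\psi$ and the $\xi_i$ are continuous and convex. We assume that $W$ and $\psi$ are described in memory, and that each $\xi_i$ is described by $O(1)$ words.

Let $H\ge2$ bound every $\|x_i\|$, the Lipschitz constant of every $\xi_i$, and both $\|w\|$ and $|\psi(w)|$ on $W$. For $0<\epsilon<1$, the notation $\tilde O$ hides powers of $L=\log(lnH/\epsilon)$. We write $z_+=\max(z,0)$.

L1-loss SVM is the case

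$$\psi(w)=\tfrac12w^Tw,\qquad \xi_i(z)=C(1-y_iz)_+,\qquad W=\{w:\|w\|^2\le 2Cl\}.$$

Logistic regression and L1 regularization are covered similarly. So is L2 loss, after extending it linearly outside the range of possible margins.

We count disk accesses as in Aggarwal and Vitter [1988]: one I/O reads or writes $B$ consecutive words. Taking $B$ to be the ratio of the two unit costs in (1) recovers that model within a constant factor. A scan of the dense data costs $O(ln/B+1)$ I/Os.

As is usual in analyzing numerical methods, we assume exact arithmetic, with one number per word. Convex sub-problems held in memory are solved exactly, and this work is not counted. We assume $l\ge\max(n,2)$, since otherwise the data fit in memory.

**THEOREM 2.1.** *There is a randomized algorithm that, with probability at least $1-1/l$, returns $w\in W$ with $F(w)\le\min_WF+\epsilon$. It uses $\tilde O(n^2+B)$ words of memory, $\tilde O(ln)$ words of disk, and*

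$$\tilde O(ln/B+n)\quad\text{I/Os}.\tag{3}$$

*In particular, if $l\ge B$, its cost is that of polylogarithmically many scans.*

Most of the work concerns the following problem. Let

$$h_i(w)=b_i-a_i^Tw,\qquad P(w)=\sum_{i=1}^lh_i(w)_+,$$

where $\|a_i\|,|b_i|\le H$. We are given a compact convex set $K\subseteq W$ described in memory, a number $\gamma\ge\epsilon$, and $\delta\in(0,1]$. The task is:

$$\text{if some }w^*\in K\text{ has }P(w^*)\le\gamma,\text{ find }w\in K\text{ with }P(w)\le(1+\delta)\gamma.\tag{4}$$

In Sections 3 and 4 we fix such a $w^*$ and put $\tau=\delta/10$. A number $\pi$ denotes a small failure probability. We only need $1/\delta$ and $1/\pi$ to be polylogarithmic, so their powers are also hidden in $\tilde O$.

## 3. FINDING AN ALMOST FEASIBLE POINT BY A WALK

A *frame* consists of a point $o\in R^n$, a matrix $G\in R^{n\times k}$, a radius $R\ge1$ and tolerances $s_1,\dots,s_l>0$. We require $k,R=\tilde O(n)$ and

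$$w^*\in\Omega\equiv\{o+Gv:\|v\|_1\le R\},\qquad \|G^Ta_i\|\le s_i,\qquad h_i(o)\le Rs_i\quad\forall i.\tag{5}$$

The *tableau* of the frame is the $l\times k$ matrix $Z$ with rows $-a_i^TG/s_i$. We store it by columns.

Let $u_i(w)=h_i(w)/s_i$. Then $u(o+Gv)=u(o)+Zv$, and each row of $Z$ has norm at most one. Hence $u_i\le2R$ on $\Omega$.

Algorithm 1 keeps a cache $\mathcal C$ of instances. At step $t$, it chooses a candidate from

$$K_t=\Big\{w\in K\cap\Omega:\ \sum_{i\in\mathcal C}\frac{h_i(w)_+}{p_i}\le(1+2\tau)\gamma\Big\},\tag{6}$$

where the $p_i$ are sampling probabilities. Testing each candidate against the data would cost a scan. Instead, we estimate only the cumulative violations. An instance becomes exponentially more likely to enter the cache as its cumulative violation grows.

We use

$$\beta=4(2+\log l)/\tau,\qquad T=\lceil2\beta R\rceil.$$

The remaining parameters $\sigma$ and $\eta$ are given in Eq. (14). They satisfy $\gamma/\sigma=\tilde O(n)$ and $1/\eta=\tilde O(1)$.

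---

**ALGORITHM 1:** A walk on the tableau

1. Keep each index $i$ independently with probability $p_i=\min(1,s_i/\sigma)$. Set $\mathcal C=\emptyset$ and $\lambda^0=\hat z^0=0\in R^l$.
2. For $t=1,\dots,T$:
   - 2.1. For each kept $i\notin\mathcal C$, set $\lambda_i^t=\max(\lambda_i^{t-1},\exp(\beta\hat z_i^{t-1})/l)$. If $\lambda_i^t\ge1$, read instance $i$ into $\mathcal C$. Otherwise do so with probability $\lambda_i^t-\lambda_i^{t-1}$, using a fresh coin.
   - 2.2. Choose $c^t=o+Gv^t\in K_t$ with $\|v^t\|_1\le R$.
   - 2.3. Let $j$ be the largest power of two dividing $t$. Round each coordinate of $(v^{t-j+1}+\dots+v^t)/T$, independently and without bias, to an adjacent multiple of $\eta$. Call the result $\hat v$.
   - 2.4. Read the columns of $Z$ where $\hat v$ is nonzero, and write to disk
   $$\hat z_i^t=\hat z_i^{t-j}+(Z\hat v)_i+\frac jT\Big(u_i(o)-\frac\tau4\Big),\quad i=1,\dots,l.$$
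3. Return $c=(c^1+\dots+c^T)/T$.

---

**THEOREM 3.1.** *Fix a frame. Let step 2.2 use any rule that depends only on the past. With probability at least $1-6\pi$, the following hold.*

1. *$w^*\in K_t$ for all $t$.*
2. *$\sum_i(h_i(c)-\tau s_i)_+\le(1+8\tau)\gamma$.*
3. *The algorithm reads $\tilde O(n)$ instances and $\tilde O(n)$ columns.*

The proof is in Appendix A. Each step also scans a constant number of arrays of length $l$. Because $T=\tilde O(n)$, the cost of a walk is within (3).

## 4. REBUILDING THE TABLEAU

Theorem 3.1 leaves an error of $\tau s_i$ on instance $i$. We remove it by mixing $c$ with a point $w$ that has enough slack. The quality of such a point is measured by

$$\Gamma=\sum_i(h_i(w)+s_i)_+\ \ge\ P(w).\tag{7}$$

We must reduce $\Gamma$ while keeping $R=\tilde O(n)$. Simply shrinking $G$ and $s$ would increase $R$, so we construct new coordinates.

Let $U$ be the set of instances that do not yet have a new tolerance, and let $\mu=\gamma/(\pi|U|)$. Draw a uniform sample $S$ from $U$ with replacement. Its size is $k_0=\Theta(n+\log(1/\pi))$, with a sufficiently large constant. In step 2.2 of the walk, choose $c^t$ by solving

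$$\begin{aligned}\max_{c,\zeta,d}\quad&\sum_{j\in S}\log d_j\\ \text{subject to}\quad&c\in K_t,\quad \zeta_j\ge h_j(c)_+,\quad\sum_{j\in S}\zeta_j\le k_0\mu,\\&d_j=\mu+\zeta_j-h_j(c).\end{aligned}\tag{8}$$

This sub-problem has $\tilde O(n)$ variables and fits in memory. The sampled slacks, divided by their averages over the walk, become the new coordinates. They work for at least half of $U$, so logarithmically many rounds handle all instances.

---

**ALGORITHM 2:** Solving problem (4)

1. Choose any $w\in K$. Set $o=w$, $G=2HI$, $R=n$ and $s_i=2H\|a_i\|+|h_i(o)|+1$.
2. Repeat the following *phase* $Q=\Theta(L+\log(1/\tau))$ times.
   - 2.1. Write the tableau by columns. Set $U=\{1,\dots,l\}$.
   - 2.2. For *rounds* $r=1,2,\dots$, until $U$ is empty:
     - Draw $S$, let $\mu_r=\gamma/(\pi|U|)$, and run Algorithm 1 with rule (8). Let $c_r$ be its output and $\bar d$ the average of the vectors $d$.
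     - Form $A_r$ from the rows $a_j^T/\bar d_j$, $j\in S$, and the rows of $I/(2H)$.
     - For $i\in U$, compute $\nu_{ri}=\sqrt{a_i^T(A_r^TA_r)^{-1}a_i}$. Remove $i$ from $U$ and record $r(i)=r$ if
     $$h_i(c_r)+\nu_{ri}/3\le101\mu_r.\tag{9}$$
   - 2.3. Let $m$ be the number of rounds, let $A$ stack $A_1,\dots,A_m$, and let $\kappa=\tau\pi/(306m(1+\tau))$. Choose $o$ with $\|A_r(o-c_r)\|_1\le5k_0$ for all $r$. Set
   $$G=\kappa(A^TA)^{-1}A^T,\qquad R=10mk_0/\kappa,\qquad s_i=\kappa(\nu_{r(i)i}+\mu_{r(i)}).$$
   - 2.4. Set $w\leftarrow(\tau w+\frac1m\sum_rc_r)/(1+\tau)$.
3. Return $w$ if $P(w)\le(1+\delta)\gamma$. Otherwise report failure.

---

The algorithm also reports failure if a required choice is impossible or if it exceeds its budget of space or I/Os.

**THEOREM 4.1.** *If a point $w^*$ as in (4) exists, Algorithm 2 succeeds with probability at least $1/2$. It runs within the resource bounds of Theorem 2.1.*

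The proof is in Appendix B. Success is checked in step 3, so $O(L)$ repetitions make the failure probability negligible. Below we assume that all such repeated calls succeed whenever $w^*$ exists.

**COROLLARY 4.2.** *Within the same bounds, we can find $w\in W$ with*

$$\psi(w)+P(w)\le\min_{w'\in W}\big(\psi(w')+(1+\delta)P(w')\big)+\epsilon.$$

*Proof.* Try all $\gamma=(\epsilon/4)(1+\delta/3)^j$, $j\ge0$, until $\gamma$ exceeds an upper bound on $P$. For each, bisect on $v$ to precision $\epsilon/2$, solving (4) with $K=\{w\in W:\psi(w)\le v\}$ and accuracy $\delta/3$. Return the best point found.

Let $w'$ attain the minimum. Some $\gamma$ lies between $P(w')$ and $(1+\delta/3)P(w')+\epsilon/4$. For this $\gamma$, every call with $v\ge\psi(w')$ succeeds. We therefore find a point with $\psi\le\psi(w')+\epsilon/2$ and $P\le(1+\delta)P(w')+\epsilon/2$. ∎

## 5. OBTAINING HIGH ACCURACY

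Corollary 4.2 is efficient only if $1/\delta$ is polylogarithmic. For nonseparable data, the error $\delta P(w')$ is then far larger than $\epsilon$. We now remove this error.

### 5.1. L1 Loss

Consider $F=\psi+P$. For any $\alpha\in[0,1]$,

$$h_+=\alpha h+(1-\alpha)h_++\alpha(-h)_+.\tag{10}$$

The linear terms can be summed in one scan and added to $\psi$. If the $\alpha_i$ are good dual variables, the remaining terms are small at the optimum, so a relative error on them is harmless.

The difficulty is that Corollary 4.2 supplies no dual solution. We learn one from the signs of approximate primal solutions. A perturbation of the objective makes these signs reliable.

Let $H_1=H+H^2$, which bounds $|h_i|$ on $W$. Let $N=\Theta(L)$ be a sufficiently large integer, and put $\epsilon_0=2^{-N}H_1$. For $|\theta|\le N$ and $q\ge0$, define

$$\alpha(\theta)=\frac1{1+e^{-\theta}},\qquad\omega(\theta)=\alpha(\theta)\frac{2N+\theta}{8N},\qquad g(q)=\frac1{2N}\sum_{j=0}^{N-1}(q-2^j\epsilon_0)_+.$$

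For a vector $\theta\in[-N,N]^l$, let $q_1(w),\dots,q_{2l}(w)$ list the quantities

$$\omega(-\theta_i)\,h_i(w)_+\quad\text{and}\quad\omega(\theta_i)\,(-h_i(w))_+.$$

The perturbed objective is

$$\Phi_\theta(w)=F(w)-\sum_j\big(q_j(w)-g(q_j(w))\big).\tag{11}$$

Because $\alpha/8\le\omega\le3\alpha/8$, Eq. (10) gives $\Phi_\theta=\psi_\theta+P_\theta$. Here $\psi_\theta=\psi+\sum_i\alpha(\theta_i)h_i$, and $P_\theta$ is a sum of $O(lN)$ hinge terms with $P_\theta\le8\sum_jq_j$. Thus Corollary 4.2 applies to $\Phi_\theta$.

---

**ALGORITHM 3:** Minimizing $\psi+P$ accurately

1. Set $\theta=0$.
2. Repeat $2048N^3+1$ times:
   - 2.1. Apply Corollary 4.2 to $\Phi_\theta$ with $\delta=2^{-17}N^{-3}$ and additive error $\epsilon_0$. Call the result $\hat w$.
   - 2.2. Add $\operatorname{sign}(h_i(\hat w))/(32N)$ to each $\theta_i$, and clip it to $[-N,N]$.
3. Return the last $\hat w$.

---

**THEOREM 5.1.** *Algorithm 3 minimizes $\psi+P$ over $W$ to within $\epsilon$.*

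The proof is in Appendix C. This establishes Theorem 2.1 for L1-loss SVM.

### 5.2. Other Losses

We reduce (2) to the previous case by piecewise-linear models, in the spirit of Hochbaum and Shanthikumar [1990]. At the current $w$, let $z_i=w^Tx_i$, choose a subgradient $\xi_i'(z_i)$, and put

$$D_i(y)=\xi_i(z_i+y)-\xi_i(z_i)-\xi_i'(z_i)y.$$

Let $\epsilon_1=\epsilon/(8lH)$. Let $\tilde D_i$ be the maximum of zero and tangents to $D_i$ at $\pm2^j\epsilon_1$, for all $j\ge0$ with $2^j\epsilon_1\le2H^2$. This function is a sum of $O(L)$ hinge terms. We claim that

$$2D_i(y/2)-2H\epsilon_1\le\tilde D_i(y)\le D_i(y)\quad\text{for }|y|\le2H^2.\tag{12}$$

The upper bound is convexity. For $|y|<\epsilon_1$, the lower bound follows from the Lipschitz condition. For $y\ge\epsilon_1$, take a tangent point $a\in(y/2,y]$. Since $D_i(a)/a$ is nondecreasing, $\tilde D_i(y)\ge yD_i(a)/a\ge2D_i(y/2)$. Negative $y$ is symmetric.

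Replacing each $D_i$ by $\tilde D_i$ gives a model $\tilde F\le F$. Use Algorithm 3 to find $w'$ that minimizes $\tilde F$ to within $\epsilon/4$. By (12),

$$F\Big(\frac{w+w'}2\Big)\le\frac{F(w)+\tilde F(w')}2+lH\epsilon_1\le\frac{F(w)+\min_WF}2+\frac\epsilon4.$$

Hence $O(L)$ such updates reach accuracy $\epsilon$.

Altogether, we make polylogarithmically many calls to Algorithm 2. Each has $\tilde O(l)$ hinge terms, and its numerical bounds are polynomial in $l,n,H,1/\epsilon$. A union bound over these calls completes the proof of Theorem 2.1.

## 6. OTHER PROBLEMS

### 6.1. Linear Programming and Hard-margin SVM

Consider minimizing $\psi$ over $W$ subject to feasible constraints $a_i^Tw\ge b_i$. Apply Theorem 4.1 with $\gamma=\epsilon/2$ and $\delta=1$, and bisect on the objective value. Within the cost (3), we obtain a point whose objective exceeds the optimum by at most $\epsilon$ and whose total constraint violation is at most $\epsilon$.

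### 6.2. Data with Many Features

If $n^2$ words do not fit in memory, Theorem 2.1 can still be applied to a subspace. Let $X$ be the data matrix. Let $V\in R^{n\times k}$ be a given matrix with orthonormal columns, and put $\lambda=\|X(I-VV^T)\|^2$.

**COROLLARY 6.1.** *With $\tilde O(nk+B)$ words of memory, L2-regularized logistic regression and L2-loss SVM can be solved to accuracy $\epsilon$ in $\tilde O(\sqrt{1+C\lambda})$ outer iterations. Each iteration takes $O(1)$ scans of the possibly sparse data and $\tilde O(lk/B+k)$ further I/Os.*

*Proof.* For $v$ orthogonal to the columns of $V$, let $f(v)=\min_zF(Vz+v)$. Both losses have $2$-Lipschitz derivatives, so $f$ is $1$-strongly convex and $\chi$-smooth with $\chi=1+2C\lambda$. The inner problem has the form (2) with $k$ features. Solving it to accuracy $\epsilon'$ gives $\nabla f(v)$ with error at most $e=2C\|X\|^2\sqrt{2\epsilon'}$.

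By Schmidt et al. [2011, Proposition 4], $t$ accelerated gradient steps with such errors leave a gap of

$$O\big((1-\chi^{-1/2})^t(f(0)-\min f)+\chi e^2\big).$$

This also keeps the iterates polynomially bounded. An inverse polynomial $\epsilon'$ therefore suffices. ∎

If $V$ holds the leading eigenvectors of $X^TX$, then $\lambda$ is the $(k+1)$st eigenvalue. Thus more memory lowers the bound on outer iterations.

## 7. RELATED APPROACHES

### 7.1. Methods Based on Scans

Yu et al. [2012] prove linear convergence of block minimization with an unspecified, data-dependent rate. Chang and Roth [2011] add a cache of informative instances. Recent first-order bounds, such as those of Jin et al. [2025] and Karmarkar et al. [2026], remain polynomial in a condition number or in the inverse accuracy.

Ferris and Munson [2003] implement an interior-point method on disk. For linear programming, the method of Lee and Sidford [2014] takes $\tilde O(\sqrt n)$ iterations, each involving all the data. Chan and Chen [2007] and Assadi et al. [2019] give multi-pass algorithms for linear programming. The latter adapt the method of Clarkson [1995] and use $O(nr)$ passes with $\tilde O(l^{1/r})\operatorname{poly}(n)$ memory. Unlike our method, these streaming algorithms do not write to disk.

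### 7.2. Methods Based on Random Access

Van den Brand et al. [2020; 2021] solve tall dense linear programs and $\ell_1$ regression in $\tilde O(ln+\operatorname{poly}(n))$ time. They retrieve a row when its slack changes, and their analyses allow on the order of $l$ such retrievals.

For example, take $B=n^2$ and $l\ge n^2$. Individual retrievals then cost about $l$ I/Os, and $\sqrt n$ scans cost $l/\sqrt n$. Theorem 2.1 gives $\tilde O(l/n)$.

### 7.3. Origins of the Techniques

Reweighting violated constraints is due to Clarkson [1995]. Alternating between sampled rows and sampled columns appears in Grigoriadis and Khachiyan [1995] and Clarkson et al. [2012]. Tracking a matrix-vector product over geometrically growing scales appears in van den Brand et al. [2020] and Carmon et al. [2024]. Lemma A.1 is a form of Maurey's empirical method, close to the entropy estimates of Bourgain et al. [1989]. Problem (8) uses the standard optimality condition of an analytic center.

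Our contributions are the walk that needs only $\tilde O(n)$ rows and columns, the construction of frames for arbitrary data, and the refinement in Section 5.1.

## 8. DISCUSSION AND CONCLUSIONS

The result has several limitations. The powers of the logarithms are large, and we give neither experiments nor a round-off analysis. The bound concerns disk traffic; the CPU work is $\tilde O(ln^2)$ operations plus $\tilde O(n)$ convex sub-problems. Further, the tableau is dense even when the data are sparse. It remains open whether $ln$ in (3) can be replaced by the number of nonzeros. For document data with millions of features, we have only Corollary 6.1.

In summary, when about $n^2$ words fit in memory, accurate training needs little more disk traffic than reading the dense data. This holds regardless of the margin and the conditioning.

## A. PROOF OF THEOREM 3.1

Let $\rho_j=(\tau/8)(1+\tau)^j$, and let $J$ be the first index with $\rho_J\ge2R$. We write $\{u(w)>\rho\}$ for the set of indices $i$ with $u_i(w)>\rho$.

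Suppose $\hat v$ is an independent unbiased rounding of $v$ to a grid of spacing $\eta'$. Rounding preserves signs, and the rows of $Z$ have norm at most one. By Hoeffding's inequality,

$$E\|\hat v\|_1=\|v\|_1,\qquad\Pr\big(|(Z(\hat v-v))_i|>\eta'x\big)\le2e^{-2x^2}.\tag{13}$$

We first show that large violations have few possible patterns.

**LEMMA A.1.** *There are a number $\Lambda=\tilde O(n)$ with $\Lambda\ge2R\log(1/\pi)$ and families $\mathcal E_0,\dots,\mathcal E_{J-1}$ of index sets, determined by the frame, with two properties. First, $\log(J|\mathcal E_j|/\pi)\le\Lambda/\rho_j$. Second, for every $w\in\Omega$ and $j<J$, some $E\in\mathcal E_j$ satisfies*

$$\{u(w)>\rho_{j+1}\}\subseteq E\subseteq\{u(w)>\rho_j\}.$$

*Proof.* Take $\eta'=\tau\rho_j/(2\sqrt{\log4l})$ and $\|v\|_1\le R$. By (13), Markov's inequality and a union bound, some grid point $\hat v$ has

$$\|\hat v\|_1\le2R,\qquad\|Z(\hat v-v)\|_\infty\le\tau\rho_j/2.$$

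There are at most $(2k+1)^{2R/\eta'}$ grid points with $\|\hat v\|_1\le2R$. For each, put the set $\{u(o+G\hat v)>(\rho_j+\rho_{j+1})/2\}$ in $\mathcal E_j$. This gives the inclusions and $\log|\mathcal E_j|=\tilde O(R)/\rho_j$. Since $\rho_j<2R$, the remaining logarithms can be absorbed in $\Lambda$. ∎

The parameters of Algorithm 1 are

$$\sigma=\frac{\tau^2\gamma}{\Lambda J},\qquad\eta=\frac1{\beta\log_2(2T)\sqrt{\log(2lT/\pi)}}.\tag{14}$$

**The kept instances.** For a sum $Y$ of independent $[0,1]$ variables, each of the Chernoff bounds

$$Y\le(1+\tau)EY+x/\tau,\qquad EY\le(1+\tau)(Y+x/\tau)$$

fails with probability at most $e^{-x}$. Terms with $p_i=1$ are deterministic. For the other terms, $s_i/p_i=\sigma$ and $h_i(w^*)_+/p_i\le2R\sigma$. Thus, with probability at least $1-\pi$,

$$\sum_{i\text{ kept}}\frac{h_i(w^*)_+}{p_i}\le(1+\tau)\gamma+\frac{\sigma\Lambda}\tau\le(1+2\tau)\gamma.$$

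This proves claim 1.

Let $s(E)=\sum_{i\in E}s_i$ and $\hat s(E)=\sum_{i\in E,\ i\text{ kept}}s_i/p_i$. With probability at least $1-\pi$,

$$s(E)\le(1+\tau)\Big(\hat s(E)+\frac{\sigma\Lambda}{\tau\rho_j}\Big)\quad\forall j<J,\ E\in\mathcal E_j.$$

For $w\in\Omega$ and $\tau\le\rho<2R$, choose $j$ with $\rho_{j+1}\le\rho<\rho_{j+2}$. Lemma A.1 gives

$$s(\{u(w)>\rho\})\le(1+\tau)\,\hat s\Big(\Big\{u(w)>\frac\rho{(1+\tau)^2}\Big\}\Big)+\frac{(1+\tau)^3\sigma\Lambda}{\tau\rho}.$$

Integrating over $\rho$ and using $\log(2R/\tau)\le J\tau$, we obtain, for all $w\in\Omega$,

$$\sum_i(h_i(w)-\tau s_i)_+\le(1+\tau)^3\Big(\sum_{i\text{ kept}}\frac{(h_i(w)-\tau s_i/2)_+}{p_i}+\tau\gamma\Big).\tag{15}$$

**The columns.** Define

$$z_i^t=\frac1T\sum_{t'\le t}\Big(u_i(c^{t'})-\frac\tau4\Big).$$

The vector $\hat z^t-z^t$ is a sum of at most $\log_2(2T)$ rounding errors. Each rounding uses fresh randomness, so (13) applies conditionally on the past. With probability at least $1-\pi$,

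$$|\hat z_i^t-z_i^t|\le1/\beta\quad\forall i,t.\tag{16}$$

In step 2.3, the expected number of nonzeros of $\hat v$ is at most $jR/(T\eta)$. The values of $j$ sum to at most $T\log_2(2T)$. With probability at least $1-\pi$, we therefore read at most $R\log_2(2T)/(\eta\pi)=\tilde O(n)$ columns.

**The output.** Suppose a kept index $i$ is outside the cache when $c^t$ is chosen. Then $\lambda_i^t<1$, so (16) gives

$$z_i^t\le\frac{\log l+1}\beta+\frac{2R}T\le\frac\tau4.$$

Hence the steps at which $i$ is uncached contribute at most $\tau/2$ to $u_i(c)$. If $\mathcal C_t$ is the cache when $c^t$ is chosen, then

$$(h_i(c)-\tau s_i/2)_+\le\frac1T\sum_{t:\,i\in\mathcal C_t}h_i(c^t)_+.$$

Divide by $p_i$ and sum over kept $i$. By (6), the total is at most $(1+2\tau)\gamma$. Claim 2 follows from (15), because $(1+\tau)^3(1+3\tau)\le1+8\tau$ for $\tau\le0.1$.

**The cache.** Let $f_i^t$ be the conditional probability of reading instance $i$ at step $t$. It is zero if $i$ is already cached or is not kept. For every fixed set $E$,

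$$\exp\Big(\frac12\sum_{i\in E}\sum_{t'\le t}f_i^{t'}-|E\cap\mathcal C_t|\Big)$$

is a supermartingale, since $e^{f/2}(1-f+f/e)\le1$ on $[0,1]$. If a kept $i$ is outside $\mathcal C_t$, then $\sum_{t'\le t}f_i^{t'}=\lambda_i^t$. By the maximal inequality and a union bound, with probability at least $1-\pi$,

$$\sum_{i\in E\setminus\mathcal C_t,\ i\text{ kept}}\lambda_i^t\le2|E\cap\mathcal C_t|+\frac{2\Lambda}{\rho_j}\quad\forall t,\ j<J,\ E\in\mathcal E_j.\tag{17}$$

Take the set $E$ that Lemma A.1 gives for $c^t$ at level $j$. Each cached member contributes more than $\sigma\rho_j$ to the sum in (6). Thus $|E\cap\mathcal C_t|\le2\gamma/(\sigma\rho_j)$, and the right-hand side of (17) is at most $6\gamma/(\sigma\rho_j)$. Summing over levels and using $\rho_1\le\tau/4$,

$$\sum_{i\notin\mathcal C_t,\ i\text{ kept}}\lambda_i^t\Big(u_i(c^t)-\frac\tau4\Big)_+\le\sum_{j<J}(\rho_{j+2}-\rho_{j+1})\frac{6\gamma}{\sigma\rho_j}\le\frac{J\gamma}\sigma.\tag{18}$$

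Define $\bar\lambda_i^t$ like $\lambda_i^t$, but with $z$ in place of $\hat z$. Freeze both once $i$ is cached. By (16), they differ by a factor of at most $e$. Since $\beta u_i(c^t)/T\le1$, a kept $i\notin\mathcal C_t$ satisfies

$$\bar\lambda_i^{t+1}-\bar\lambda_i^t\le\frac{2e\beta}T\lambda_i^t\Big(u_i(c^t)-\frac\tau4\Big)_+.$$

We have $\sum_i\bar\lambda_i^1\le1$ and $\sum_tf_i^t\le2\lambda_i^T$. Therefore (18) gives

$$\sum_{i,t}f_i^t\le2e\Big(1+\frac{2e\beta J\gamma}\sigma\Big)=\tilde O(n).$$

Finally, $\exp(|\mathcal C_t|-2\sum_i\sum_{t'\le t}f_i^{t'})$ is also a supermartingale. With probability at least $1-\pi$,

$$|\mathcal C_T|\le2\sum_{i,t}f_i^t+\log(1/\pi)=\tilde O(n).$$

This proves claim 3. We excluded six events, each of probability at most $\pi$. ∎

## B. PROOF OF THEOREM 4.1

The initial choice satisfies (5), because $\|w^*-o\|_1\le2H\sqrt n$. Assume that a phase begins with a valid frame, and consider one round.

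The sets $\{i:h_i(w)>\vartheta\}$ have VC dimension $O(n)$. For a class of VC dimension $D$, a sample of size $O(D+\log(1/\pi))$ estimates the measures of all its sets within $0.01$, with probability at least $1-\pi$ [Li et al. 2001]. We choose $k_0\ge\max(n,11)$ large enough for this.

By Markov's inequality, with probability at least $1-\pi$ we also have $\sum_{j\in S}h_j(w^*)_+\le k_0\mu_r$. Assume these two events and the conclusions of Theorem 3.1.

**The solution has small coordinates.** Put $\zeta_j^*=h_j(w^*)_+$ and $d_j^*=\mu_r+\zeta_j^*-h_j(w^*)$. The point $(w^*,\zeta^*,d^*)$ is feasible for (8) at every step. First-order optimality gives $\sum_jd_j^*/d_j^t\le k_0$. By convexity of the reciprocal, $\sum_jd_j^*/\bar d_j\le k_0$.

Let $\bar\zeta$ be the average of the vectors $\zeta$. Then $\bar d_j=\mu_r+\bar\zeta_j-h_j(c_r)\ge\mu_r$, and

$$|a_j^T(w^*-c_r)|\le d_j^*+\bar d_j+\zeta_j^*+\bar\zeta_j.$$

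After division by $\bar d_j$, each of the four terms sums to at most $k_0$. The rows of $I/(2H)$ contribute at most $\sqrt n$. Hence

$$\|A_r(w^*-c_r)\|_1\le5k_0.\tag{19}$$

**Half of $U$ is removed.** Let $y$ be a centered Gaussian vector with covariance $(A_r^TA_r)^{-1}/9$. Then $a_i^Ty$ has standard deviation $\nu_{ri}/3$.

For $j\in S$ we have $\nu_{rj}\le\bar d_j$, because $a_j^T/\bar d_j$ is a row of $A_r$. Thus, with probability at least $0.998$,

$$h_j(c_r+y)\le h_j(c_r)+\bar d_j=\mu_r+\bar\zeta_j.$$

At most a fraction $0.01$ of $S$ has $\bar\zeta_j>100\mu_r$. The expected fraction of $S$ with $h_j(c_r+y)>101\mu_r$ is therefore at most $0.012$. By the sampling guarantee, the corresponding expected fraction of $U$ is at most $0.022$.

If $i$ violates (9), then $h_i(c_r+y)>101\mu_r$ with probability more than $0.15$. So fewer than half of the indices in $U$ violate (9). It follows that $m\le m_0\equiv\lfloor\log_2l\rfloor+1$.

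**The new frame is valid.** We mark new quantities by a prime. By (19), a point $o'$ exists and $\|A(w^*-o')\|_1\le10mk_0$. Hence $w^*\in\Omega'$.

Let $r=r(i)$. Since $A^TA\succeq A_r^TA_r$, we have $\|G'^Ta_i\|\le\kappa\nu_{ri}\le s_i'$. Moreover,

$$h_i(o')\le h_i(c_r)+\nu_{ri}\|A_r(o'-c_r)\|\le101\mu_r+5k_0\nu_{ri}\le R's_i'.$$

The new radius and number of columns are $\tilde O(n)$. They do not depend on the old ones, so logarithmic factors do not accumulate over phases.

**The quantity $\Gamma$ converges.** Step 2.4 gives

$$(1+\tau)h_i(w')=\tau(h_i(w)+s_i)+\frac1m\sum_r(h_i(c_r)-\tau s_i).$$

Let $\varphi=\tau\pi/102$. For $r=r(i)$, a convex combination of (9) and the trivial bound yields

$$h_i(c_r)-\tau s_i\le(h_i(c_r)-\tau s_i)_++\varphi(101\mu_r-\nu_{ri}/3).$$

Since $(1+\tau)s_i'=\varphi(\nu_{ri}+\mu_r)/(3m)$, the terms in $\nu_{ri}$ cancel:

$$(1+\tau)(h_i(w')+s_i')_+\le\tau(h_i(w)+s_i)_++\frac1m\sum_r(h_i(c_r)-\tau s_i)_++\frac{102\varphi\mu_{r(i)}}m.$$

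Sum over $i$, and use Theorem 3.1 and $\sum_i\mu_{r(i)}\le m\gamma/\pi$. We obtain

$$(1+\tau)\Gamma'\le\tau\Gamma+(1+9\tau)\gamma.$$

The initial $\Gamma$ is polynomial in $l$ and $H$. After $Q$ phases, $P(w)\le\Gamma\le(1+10\tau)\gamma$, as required. Each round fails with probability at most $8\pi$, so we take $\pi=1/(16Qm_0)$.

**Cost.** One scan produces the tableau by rows. We transpose it by repeatedly splitting every file into its left and right halves of columns. This costs $O((lk/B+k)\log(2k))$ I/Os. Each round uses $O(1)$ scans and one walk.

The memory holds the frame matrix, the matrices $A_r$, the cache, the vectors $v^t$ and $O(1)$ buffers. These take $\tilde O(n^2+B)$ words. The tableau and all arrays of length $l$ stay on disk and take $\tilde O(ln)$ words. ∎

## C. PROOF OF THEOREM 5.1

Let $w^*$ now minimize $F$. For the current $\theta$, define

$$V=F(w^*)-\min_W\Phi_\theta,\qquad\Delta(w)=\Phi_\theta(w)-\min_W\Phi_\theta,\qquad Y(w)=\sum_jq_j(w).$$

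The function $\phi(q)=q-g(q)$ has $\phi(0)=0$ and slopes in $[1/2,1]$. We show that $V$ decreases geometrically.

**Approximate minimizers have similar supports.** For $a,b\in[0,H_1]$,

$$\frac{g(a)+g(b)}2-g\Big(\frac{a+b}2\Big)\ge\frac{(a-4b-2\epsilon_0)_+}{16N}.$$

Indeed, if the right-hand side is positive, $g$ has a breakpoint $\vartheta\in(a/4,a/2]$. That hinge alone contributes $\min(a-\vartheta,\vartheta-b)/(4N)\ge(a-4b)/(16N)$.

The functions $q_j$ and $F-\sum_jq_j$ are convex, and $g$ is nondecreasing. Evaluating $\Phi_\theta$ at a midpoint therefore gives, for all $w,w'\in W$,

$$\sum_j\big(q_j(w)-4q_j(w')-2\epsilon_0\big)_+\le8N(\Delta(w)+\Delta(w')).\tag{20}$$

Since $0\le\Delta(w^*)=V-\sum_j\phi(q_j(w^*))$, we have $\Delta(w^*)\le V$ and $Y(w^*)\le2V$. Taking $w'=w^*$ in (20),

$$Y(w)\le16NV+8N\Delta(w)+4l\epsilon_0.\tag{21}$$

Apply (21) at a minimizer of $\Phi_\theta$, and recall that $P_\theta\le8Y$. Corollary 4.2 then gives

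$$\Delta(\hat w)\le128\delta NV+2l\epsilon_0=\frac V{1024N^2}+2l\epsilon_0.\tag{22}$$

**One update.** Write $\eta=1/(32N)$ for the step size. Let $\theta'$ and $V'$ be the updated quantities, and let $w'$ minimize $\Phi_{\theta'}$. Let $q_j$ and $q_j'$ be the values at $w'$ under $\theta$ and $\theta'$, respectively.

The derivative of $\log\omega$ lies in $[1/(3N),2]$. Thus $q_j'\le(1+3\eta)q_j$ for every $j$. If $q_j(\hat w)>0$, the argument of the corresponding $\omega$ either decreases by $\eta$ or becomes $-N$. Because $\omega(-N)H_1\le\epsilon_0$, in both cases

$$q_j'\le\Big(1-\frac\eta{4N}\Big)q_j+\epsilon_0.$$

Let $Y_0$ be the sum of $q_j$ over the indices with $q_j(\hat w)=0$. The slope bounds on $\phi$ give

$$\begin{aligned}V'-V&=-\Delta(w')+\sum_j\big(\phi(q_j')-\phi(q_j)\big)\\&\le-\Delta(w')+4\eta Y_0-\frac\eta{8N}Y(w')+2l\epsilon_0.\end{aligned}$$

By (20), $4\eta Y_0\le\Delta(w')+\Delta(\hat w)+l\epsilon_0$. Also, $F(w')\ge F(w^*)$ implies $V'\le\sum_jq_j'\le2Y(w')$. Together with (22),

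$$\Big(1+\frac1{512N^2}\Big)V'\le\Big(1+\frac1{1024N^2}\Big)V+5l\epsilon_0.$$

Hence

$$V'\le\Big(1-\frac1{2048N^2}\Big)V+5l\epsilon_0.$$

**Termination.** Initially, $V\le\max_WY\le lH_1=2^Nl\epsilon_0$. After $2048N^3$ updates, $V=O(N^2l\epsilon_0)$. By (11), (21) and (22), the last iterate satisfies

$$F(\hat w)-F(w^*)\le\Delta(\hat w)+Y(\hat w)=O(N^3lH_12^{-N}).$$

This is at most $\epsilon$ for a sufficiently large $N=\Theta(L)$. ∎
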